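# SHARP EXPONENTS FOR THE SWITCHING TIME OF UNITING CONTROL WITH SMOOTH ENERGY FEEDBACK

Claude

*Autonomous unpublished manuscript*

*Abstract*—Swing-up of a mechanical system with $n\ge2$ degrees of freedom and a compact energy sublevel is considered. The global control is a fixed smooth static feedback that vanishes on the energy level of the target equilibrium and never removes energy below that level. For almost all initial states below the level, we bound from below the time needed to reach an $\varepsilon$-neighborhood of the equilibrium, where a local control can take over. The upper growth exponent of this time in $1/\varepsilon$ is at least $2$. It is at least $4$ if there is one input and $n\ge3$. It is at least $2n-2$ for speed-gradient controls, and whenever the energy error is integrable in time. Examples show that $2$ is optimal for every $n\ge2$ and that $4$ is optimal for every $n\ge3$.

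## I. INTRODUCTION

A standard way to stabilize an unstable equilibrium of a mechanical system is to use two controllers. A global one brings the energy to its value at the equilibrium. A local one is switched on when the state happens to pass nearby. If the local controller has a small domain, most of the transient may be spent waiting for this passage.

Uniting of local and global controllers was developed in [1], [2], and energy control in [3], [4]. Swing-up times of a single pendulum were compared in [5]. Efimov and Fradkov [6] obtained the general transient time estimate $T_\kappa+T_{\Delta,\delta}+T_\lambda$. Its terms account for convergence of the output, waiting for a neighborhood of size $\Delta$, and local convergence. The middle term is postulated in their Assumption 3 and is evaluated only for a simple pendulum. For the cart-pole, arrival near the upright position was studied in [7]. With several degrees of freedom, successful designs add control of further coordinates [8], of angular momentum [9], [10], or of a normal mode [11]. It is observed in [11] that energy control alone is likely to leave a double pendulum in chaotic motion. Power laws for waiting times are known in control of chaos [12], [13], and rigorous lower bounds are known for typical points of an invariant probability measure [14], [15]. These do not apply to trajectories that are only approaching an energy level, because the feedback may concentrate them. To our knowledge, no general lower bound for such closed loops has been available.

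This paper determines how far the waiting time can be reduced by the choice of a smooth energy control. With $n\ge2$ degrees of freedom, the constant $T_{\Delta,\delta}$ of [6] is at least of order $\Delta^{2-2n}$. Speed-gradient controls wait at least this long, up to a logarithmic factor, for almost all initial states below the level. For $n\ge3$ a better control can exist, but it must make the energy converge so slowly that its error is not integrable. The best exponent over all plants and energy controls is $2$. For plants with one input and $n\ge3$ it is $4$. The lower bounds use the covering argument of [14], [15], a density function in the spirit of [16], and a one-sided form of Glaeser's inequality [17].

Section II recalls the case $n=1$. Section III gives the lower bounds, and Section IV the examples that attain the exponents $2$ and $4$. Auxiliary lemmas are proved in the Appendix.

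## II. MOTIVATING EXAMPLE

The pendulum and the smooth global control of [6] are

$$\dot x_1=x_2,\quad \dot x_2=-\omega^2\sin x_1+u\cos x_1,\quad u=u_m\tanh(c\,e\,x_2\cos x_1), \tag{1}$$

where $e=\omega^2(1+\cos x_1)-x_2^2/2$ is the energy deficit. For small $e>0$, one swing increases $\ln(1/e)$ by an amount close to

$$2u_mc\,\omega\int_{-\pi}^{\pi}\cos(s/2)\cos^2s\,ds>0 .$$

The swing lasts $O(\ln(1/e))$ and ends at distance $O(\sqrt e)$ from the upper equilibrium. An $\varepsilon$-neighborhood is therefore reached in time $O(\ln^2\varepsilon)$. Even here $T_{\Delta,\delta}$ is unbounded as $\Delta\to0$, since a free motion along the separatrix stays outside the neighborhood for a time of order $\ln(1/\Delta)$. But the growth is only logarithmic.

The reason is that the energy level is a curve. For $n\ge2$ the control must also concentrate trajectories in $2n-2$ transverse directions, while its strength fades together with $e$. Fast convergence of the energy leaves no time for this. Slow convergence delays the arrival, since an $\varepsilon$-neighborhood cannot be reached before $e=O(\varepsilon^2)$. The next section makes this conflict precise.

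## III. MAIN RESULT

Consider the system

$$\dot q=\frac{\partial H}{\partial p},\qquad \dot p=-\frac{\partial H}{\partial q}+G(q)u,\qquad H=\tfrac12p^TM(q)^{-1}p+V(q). \tag{2}$$

Here $q$ belongs to an $n$-dimensional manifold, $x=(q,p)$, $u\in R^m$, $M$ is positive definite, and $G$ has columns $G_i$. Smooth means $C^\infty$, and all data are smooth. The target is $x^*=(q^*,0)$. Put

$$H^*=V(q^*),\quad e=H^*-H,\quad v=G^TM^{-1}p,\quad \Omega=\{e>0\},\quad \Sigma=\{e=0\}.$$

Then $\dot e=-u^Tv$. Let $B_\varepsilon$ be the closed ball about $x^*$ in a fixed Riemannian metric. "Almost all" refers to the phase volume $dx$, and $C$ denotes constants that may change from line to line.

**Assumption 1.** *The point $q^*$ is critical for $V$, the set $\{H\le H^*\}$ is compact, and $\Omega$ is nonempty.* □

**Definition 1.** *An energy control is a feedback $u=e(x)k(x)$, where $k$ is smooth near $\{H\le H^*\}$ and $a:=k^Tv\ge0$ in $\Omega$. It is a speed-gradient control if $u_i=\psi_i(ev_i)$, where each $\psi_i$ is smooth, odd, nondecreasing, and concave on $R_+$.* □

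The control in (1) is a speed-gradient control. For one input, Definition 1 is hardly a restriction. Suppose that $G\ne0$ on a dense set and that the critical points of $V$ on the level $H^*$ are nondegenerate and are not minima. Then every smooth feedback under which $|H-H^*|$ is nonincreasing along all solutions is an energy control (Lemma A3).

Under an energy control,

$$\dot e=-ae,\qquad\text{and}\qquad e\le C\varepsilon^2\ \text{ on }B_\varepsilon. \tag{3}$$

Thus the closed loop defines a flow $\varphi_t$ on $\Omega$ for all real $t$, and $e$ is nonincreasing along it.

**Definition 2.** *The capture time and the capture exponent of $x\in\Omega$ are*

$$T_\varepsilon(x)=\inf\{t\ge0:\varphi_tx\in B_\varepsilon\},\qquad \kappa(x)=\limsup_{\varepsilon\to0}\frac{\ln T_\varepsilon(x)}{\ln(1/\varepsilon)},$$

*where $\inf\emptyset=\infty$.* □

Two estimates from the Appendix will be used. Define

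$$d\mu=\frac{dx}{e},\qquad \Theta=e\sum_{i=1}^mG_i^T\frac{\partial k_i}{\partial p},\qquad I_t(x)=\int_0^t\Theta(\varphi_sx)\,ds .$$

By Lemma A1, $\exp I_t$ is the Jacobian of $\varphi_t$ with respect to $\mu$, and in $\Omega$

$$\Theta\ge\begin{cases}-Ce&\text{for every energy control},\\ 0&\text{for a speed-gradient control},\\ -a-Ce\sqrt a&\text{if }m=1.\end{cases} \tag{4}$$

Next, for $\rho,\tau>0$ let $K=\{x\in\Omega:e(x)>\rho\ge e(\varphi_\tau x)\}$. For $S>0$ and $\Lambda\ge0$, let $A(\varepsilon,S,\Lambda)$ consist of the points $x\in K$ for which some $t\ge0$ satisfies

$$\varphi_tx\in B_\varepsilon,\qquad e(\varphi_tx)\ge\exp(-S),\qquad \min_{0\le s\le t}I_s(x)\ge-\Lambda .$$

By Lemma A2, for $n\ge2$ and all small $\varepsilon$,

$$\mu\big(A(\varepsilon,S,\Lambda)\big)\le C\,S\exp(\Lambda)\,\varepsilon^{2n-2}, \tag{5}$$

uniformly in $S$ and $\Lambda$.

**Theorem 1.** *Let $n\ge2$, let Assumption 1 hold, and fix an energy control. Then the following hold for almost all $x\in\Omega$.*

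*(i) There are arbitrarily small $\varepsilon$ with $T_\varepsilon(x)>\varepsilon^{-2}/\ln^2\varepsilon$. In particular, $\kappa(x)\ge2$.*

*(ii) If $m=1$ and $n\ge3$, then $\kappa(x)\ge4$.*

*(iii) If the control is a speed-gradient control, or if $\int_0^\infty e(\varphi_tx)\,dt<\infty$, then $T_\varepsilon(x)>\varepsilon^{2-2n}/\ln^2\varepsilon$ for all sufficiently small $\varepsilon$.*

*Proof.* Write $e(t)=e(\varphi_tx)$. If $T_\varepsilon(x)=\infty$ for some $\varepsilon$, there is nothing to prove. Otherwise $e(t)\to0$ by (3), so $x$ lies in a set $K$ with rational $\rho,\tau$. It suffices to work in one such set. The measures $\mu$ and $dx$ have the same null sets in $\Omega$.

We begin with (iii). In either case (4) gives $\inf_{t\ge0}I_t(x)\ge-\Lambda$ for some integer $\Lambda\ge0$. Fix this integer and put

$$\varepsilon_j=2^{-j},\qquad t_j=\frac{2^{(2n-2)(j+1)}}{(j\ln2)^2}.$$

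Since $a$ is bounded, $e(t)\ge\rho\exp(-Ct)$ on $K$. Hence, for large $j$, the inequality $T_{\varepsilon_j}(x)\le t_j$ implies $x\in A(\varepsilon_j,Ct_j,\Lambda)$. By (5), this set has measure $O(j^{-2})$. The Borel–Cantelli lemma shows that, outside a null set, $T_{\varepsilon_j}(x)>t_j$ for all large $j$. For $\varepsilon_{j+1}\le\varepsilon\le\varepsilon_j$ we then have

$$T_\varepsilon(x)\ge T_{\varepsilon_j}(x)>t_j\ge\varepsilon^{2-2n}/\ln^2\varepsilon .$$

To prove (i), suppose that $T_\varepsilon(x)\le\varepsilon^{-2}/\ln^2\varepsilon$ for all small $\varepsilon$. For large $t$ take $\varepsilon=2/(\sqrt t\ln t)$. Then $\ln(1/\varepsilon)\ge\frac12\ln t$, so $T_\varepsilon(x)\le t$. By (3), $e(t)\le C/(t\ln^2t)$, which is integrable at infinity. Since $2n-2\ge2$, the conclusion of (iii) contradicts our supposition. Such points $x$ therefore form a null set.

To prove (ii), suppose that $\kappa(x)<4$. By (iii), we may assume that $\int_0^\infty e\,dt=\infty$. There is a rational $\theta\in(2,4)$ such that $T_\varepsilon(x)\le\varepsilon^{-\theta}$ for all small $\varepsilon$. Fix $\theta$, and fix $\eta>0$ with $1+2\eta<4/\theta$. By (3), $e(t)\le Ct^{-2/\theta}$ for large $t$, so $\int_0^\infty e^2dt<\infty$. Put

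$$\sigma(t)=\int_0^ta\,ds=\ln\frac{e(0)}{e(t)}.$$

The last line of (4) and the Cauchy–Schwarz inequality give

$$\min_{0\le s\le t}I_s(x)\ge-\sigma(t)-C_x\sqrt{\sigma(t)}, \tag{6}$$

where $C_x$ depends on $x$ but not on $t$.

Now let $t_j=2^j$ and $\varepsilon_j=t_j^{-1/\theta}$. Since $e$ is nonincreasing and not integrable, $e(t_j)\ge t_j^{-1-\eta}$ for infinitely many $j$. For all sufficiently large such $j$, the right side of (6) at $t_j$ is at least $-(1+2\eta)\ln t_j$, and $T_{\varepsilon_j}(x)\le t_j$. Thus $x$ belongs to infinitely many of the sets

$$A\big(\varepsilon_j,\ (1+\eta)\ln t_j,\ (1+2\eta)\ln t_j\big).$$

By (5), their measures are $O\big(j\,t_j^{1+2\eta-(2n-2)/\theta}\big)$. These are summable because $2n-2\ge4$. The Borel–Cantelli lemma completes the proof. ∎

The theorem requires neither chaos nor integrability of the free system, and the equilibrium may be degenerate. Its consequence for the estimate of [6] is as follows.

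**Corollary 1.** *Let $n\ge2$ and let Assumption 1 hold. Suppose that a supervisor applies a fixed energy control at least until the state enters $B_\Delta$. Then its first switching instant obeys the bounds of Theorem 1 with $\varepsilon=\Delta$. Moreover, suppose that every solution on $\Sigma$ enters $B_\Delta$ within time $T_{\Delta,\delta}$, as Assumption 3 of [6] requires when the switching set lies in $B_\Delta$. Then, for small $\Delta$,*

$$T_{\Delta,\delta}\ge c\,\Delta^{2-2n}-1,$$

*where $c>0$ does not depend on the energy control.*

*Proof.* The first claim is immediate. On $\Sigma$ the motion is free and preserves the Liouville measure $\nu$. Up to a smooth positive factor, $\nu$ is the product of $(H^*-V(q))^{n/2-1}dq$ and the uniform measure on the directions of $p$. Hence $0<\nu(\Sigma)<\infty$ and $\nu(B_\varepsilon)\le C\varepsilon^{2n-2}$.

Since $x^*$ is an equilibrium, a solution that lies in $B_\Delta$ at time $t$ lies in $B_{C\Delta}$ at time $\lfloor t\rfloor$. So $\Sigma$ is covered by at most $T_{\Delta,\delta}+1$ preimages of $B_{C\Delta}$, and $\nu(\Sigma)\le C(T_{\Delta,\delta}+1)\Delta^{2n-2}$. ∎

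## IV. APPLICATION TO PENDULUM SYSTEMS

We first show that the exponent $2$ is attained in every dimension. Let $q=(\xi,z)$ lie on the unit sphere in $R^n\times R$. The gradient of the height $z$ on the sphere is $g=(-z\xi,\,1-z^2)$. The fully actuated spherical pendulum is

$$\ddot q=-|\dot q|^2q-g+u,\qquad H=\tfrac12|\dot q|^2+z,\qquad H^*=1, \tag{7}$$

where the force $u$ is tangent to the sphere. The target is the top of the sphere. Choose

$$u=e\dot z\,\big(|\dot q|^2g-\dot z\dot q\big)+e^2\dot z\,g . \tag{8}$$

As in [9], [10], we regulate both the energy and the angular momentum. As in [11], the force is split into a workless steering term and a pumping term. What matters here is that steering is of first order in $e$ and pumping of second order. We have $a=e\dot z^2$, so (8) is an energy control.

**Theorem 2.** *For every $n\ge2$ and every initial state in $\Omega$ with $\dot z\ne0$, the system (7), (8) satisfies $T_\varepsilon=O(\varepsilon^{-2}\ln(1/\varepsilon))$. Consequently $\kappa=2$ almost everywhere in $\Omega$.*

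*Proof.* Let $J=\xi\wedge\dot\xi$. The horizontal components of $q$ and $g$ are multiples of $\xi$, so

$$\dot J=-e\dot z^2J,\qquad \dot e=-e^2\dot z^2,\qquad \frac{d}{dt}\frac1e=\dot z^2. \tag{9}$$

Therefore $|J|=be$ with a constant $b$. The identities $(1-z^2)|\dot q|^2=\dot z^2+|J|^2$ and $|\dot q|^2=2(1-z-e)$, together with (7), give

$$\dot z^2=P(z,e):=2(1-z-e)(1-z^2)-b^2e^2, \tag{10}$$

$$\ddot z=\tfrac12\,\partial_zP(z,e)+e^2\dot z\,(1-z^2+b^2e). \tag{11}$$

We claim that $e\to0$. The function $P^*(e)=\max_{-1\le z\le1-e}P(z,e)$ is nonincreasing, and $P^*(e(0))\ge\dot z(0)^2>0$. Suppose that $e\to e_\infty>0$; note that $e_\infty<2$. By LaSalle's principle there is a limit solution with $e\equiv e_\infty$ and $\dot z\equiv0$. It satisfies (10) and (11), so $P=\partial_zP=0$ at some $z\in[-1,1-e_\infty]$. The cubic $P(\cdot,e_\infty)$ has exactly one critical point in this interval, namely its maximum. Hence $P^*(e_\infty)=0$, which contradicts $P^*(e_\infty)\ge P^*(e(0))>0$.

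Put $h=1-z\ge e$. In the cap $h\le1/4$, once $e$ is small, (11) gives

$$\ddot h=2(1-h)(h-e)+h(2-h)+O(e^2)\ge h .$$

During a visit to the cap, $h$ is thus convex and has total variation at most $1/2$. Since $|\dot z|\le2$, (9) shows that $1/e$ grows by at most $1$ during the visit. As $e\to0$, every visit is finite.

Let $h$ attain its minimum $h_0$ at time $t_0$ during a complete visit. Then $h(t)\ge h_0\cosh(t-t_0)$ and $h_0\ge e(t_0)$, so the visit lasts $O(\ln(1/e(t_0)))$. At $t_0$, equation (10) yields $(h_0-e)^2\le b^2e^2$. Hence $h_0$ and $|\dot q|^2$ are $O(e)$, and the state is within $O(\sqrt e)$ of $x^*$.

Outside the cap, as $e\to0$, the motion approaches a free planar motion along the separatrix. Such a motion enters the cap transversally within a bounded time, and its excursion from the cap has a fixed positive value of $\int\dot z^2dt$. By continuous dependence, all late excursions take bounded time and increase $1/e$ by an amount between two positive constants.

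At the $N$th minimum of $h$, the deficit is therefore of exact order $1/N$. The elapsed time is $O(N\ln N)$ and the distance to $x^*$ is $O(N^{-1/2})$. This proves the estimate. Theorem 1(i) gives $\kappa=2$. ∎

For comparison, the speed-gradient control $u=e\dot q$ gives $\dot J=eJ$. If $J(0)\ne0$, it never reaches sufficiently small neighborhoods of the top.

The example also shows that smoothness on $\Sigma$ cannot be replaced by continuity. Multiply (8) by $e^{\alpha-1}$ with $0<\alpha<1$. Then $|J|/e$ is still constant, $d(e^{-\alpha})/dt=\alpha\dot z^2$, and the last term of (11) is $O(e^{1+\alpha})$. The same proof gives $T_\varepsilon=O(\varepsilon^{-2\alpha}\ln(1/\varepsilon))$.

We turn to one input. Let a pendulum and $n-1$ oscillators be driven by the same force:

$$\dot\vartheta=r,\quad \dot r=-\sin\vartheta+u,\qquad \dot q_j=p_j,\quad \dot p_j=-j^2\omega^2q_j+u,\quad 1\le j\le n-1. \tag{12}$$

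Here $\vartheta$ is an angle and

$$H=\tfrac12r^2+1-\cos\vartheta+\tfrac12\sum_j(p_j^2+j^2\omega^2q_j^2),\qquad H^*=2 .$$

The target has $\vartheta=\pi$ and all other coordinates zero. With $w=\sum_jp_j$ we have $v=r+w$. Fix a smooth even function $\chi\ge0$, not identically zero, supported in $|\vartheta|<\pi/2$, and set

$$u=\chi(\vartheta)\,e\,v\,(e-4rw)^2. \tag{13}$$

This is an energy control, since $a=\chi v^2(e-4rw)^2$.

**Theorem 3.** *For every $n\ge3$ and all sufficiently large $\omega$, the system (12), (13) satisfies $T_\varepsilon=O(\varepsilon^{-4}\ln(1/\varepsilon))$ on a nonempty open subset of $\Omega$. Consequently $\kappa=4$ almost everywhere in that subset.*

*Proof.* Define

$$\zeta_j=4(p_j+\mathrm ij\omega q_j)/e,\qquad \ell=\operatorname{Re}\sum_j\zeta_j=4w/e .$$

Then $u=\chi e^3v(1-r\ell)^2$ and $v=r+e\ell/4$. Direct differentiation gives

$$\dot\zeta_j=\mathrm ij\omega\zeta_j+(4+v\zeta_j)\,u/e,\qquad \frac{d}{dt}e^{-2}=2\chi v^2(1-r\ell)^2,$$

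$$\frac{d}{dt}|\zeta|^2=2\chi e^2v(1-r\ell)^2\big(4\ell+v|\zeta|^2\big). \tag{14}$$

Outside the zone $|\vartheta|\le\pi/2$, both $e$ and $|\zeta|$ are constant. Let $\rho_0=1/(8\sqrt n)$. We show that a passage through the zone preserves the inequality $|\zeta|\le\rho_0$ when $e$ is small.

The closed loop is symmetric under a change of sign of all coordinates. It is therefore enough to consider entry at $t=0$ with $\vartheta=-\pi/2$, $r>0$, $e=e_0$, $\zeta=\zeta^0$ and $|\zeta^0|\le\rho_0$. While $|\zeta|\le1$, the right side of (14) is $O(e_0^2)$, and in the zone $r^2=2+2\cos\vartheta-O(e_0)\ge1$. Hence, for small $e_0$, the passage lasts at most $\pi$ and $|\zeta|\le1$ throughout.

During the passage, $e=e_0(1+O(e_0^2))$, and $(\vartheta,r)$ is within $O(e_0)$ of the free separatrix solution $(\vartheta_0,r_0)$ starting at $(-\pi/2,\sqrt2)$. Also

$$\ell=\ell_0+O(e_0^2),\qquad \ell_0(t)=\operatorname{Re}\sum_j\zeta_j^0\exp(\mathrm ij\omega t).$$

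Put $\chi_0(t)=\chi(\vartheta_0(t))$ and $\gamma=\int_0^\infty\chi_0r_0^2\,dt>0$. Neither depends on $\omega$. Our choice of $\rho_0$ gives $|r_0\ell_0|\le1/4$. Thus, for small $e_0$, the passage increases $e^{-2}$ by an amount in $[\gamma,4\gamma]$. By (14), it changes $|\zeta|^2$ by $2e_0^2(D+O(e_0))$, where

$$D=\int_0^\infty\chi_0(1-r_0\ell_0)^2\big(4r_0\ell_0+r_0^2|\zeta^0|^2\big)\,dt .$$

For $|s|\le1/4$ we have $4s(1-s)^2\le4s-7s^2$ and $(1-s)^2\le25/16$. Therefore

$$D\le4\int_0^\infty\chi_0r_0\ell_0\,dt-7\int_0^\infty\chi_0r_0^2\ell_0^2\,dt+\tfrac{25}{16}\gamma|\zeta^0|^2 .$$

As $\omega\to\infty$, the Riemann–Lebesgue lemma shows that the first integral tends to $0$ and the second to $\gamma|\zeta^0|^2/2$, uniformly in $|\zeta^0|\le\rho_0$. The right side thus tends to $-\frac{31}{16}\gamma|\zeta^0|^2$. Fix $\omega$ so large that $D\le-\gamma\rho_0^2/4$ whenever $\rho_0/2\le|\zeta^0|\le\rho_0$.

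There is now an $e_*>0$ such that, for $e_0\le e_*$, the passage decreases $|\zeta|$ if $|\zeta^0|\ge\rho_0/2$. If $|\zeta^0|<\rho_0/2$, the change is $O(e_0^2)$ and $|\zeta|$ stays below $\rho_0$. This proves the invariance.

Take initial states in the nonempty open set

$$\{\pi/2<|\vartheta|<\pi,\ \ 0<e<e_*,\ \ |\zeta|<\rho_0\}.$$

Between passages the pendulum moves freely with energy $2-e-e^2|\zeta|^2/32$. It turns at distance $O(\sqrt e)$ from the top and returns to the zone in time $O(\ln(1/e))$. The oscillator coordinates are $O(e)$.

After $N$ passages, $e$ is of exact order $N^{-1/2}$. The next turning point is therefore within $O(N^{-1/4})$ of $x^*$ and is reached in time $O(N\ln N)$. This proves the estimate. Theorem 1(ii) gives $\kappa=4$. ∎

## V. CONCLUSION

For smooth energy controls, the short switching time of the simple pendulum does not extend to two or more degrees of freedom. The optimal capture exponent over all plants of the class considered is $2$. With one input and at least three degrees of freedom it is $4$. An exponent below $2n-2$ on a set of positive measure requires an energy error that is not integrable in time, and speed-gradient controls never achieve it.

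Theorem 1 concerns a fixed control as $\varepsilon\to0$. It does not cover controls that remain active on the energy level, nonsmooth controls, or gains retuned for each $\varepsilon$. We have not shown that the exponent $2n-2$ in Theorem 1(iii) is attained, nor determined the optimal exponent for one input and $n=2$.

## APPENDIX

Assumption 1 holds throughout, and Lemmas A1 and A2 concern a fixed energy control.

**Lemma A1.** *For every Borel set $U\subset\Omega$, $\mu(\varphi_tU)=\int_U\exp(I_t)\,d\mu$. The estimates (4) hold.*

*Proof.* The closed-loop field is $F=X_H+eZ$, where $X_H$ is the Hamiltonian field and $Z=(0,Gk)$. Since $X_H$ preserves both $dx$ and $e$,

$$e\operatorname{div}(F/e)=e\operatorname{div}Z=\Theta .$$

Liouville's formula gives the first claim. Compactness gives $\Theta\ge-Ce$.

For a speed-gradient control, $k_i=\psi_i(s_i)/e$ with $s_i=ev_i$, and

$$G_i^T\frac{\partial k_i}{\partial p}=\psi_i'(s_i)\,G_i^TM^{-1}G_i+\frac{s_i\big(\psi_i(s_i)-s_i\psi_i'(s_i)\big)}{e^3}.$$

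The first term is nonnegative by monotonicity, and the second by oddness and concavity.

Let $m=1$ and fix a point of $\Omega$. If $G(q)=0$, then $\Theta=0$. Otherwise put $\beta=(G^TM^{-1}G)^{1/2}$ and write $p=p_\perp+sG/\beta$, where $G^TM^{-1}p_\perp=0$. Along this line in momentum space,

$$v=\beta s,\qquad e=(R^2-s^2)/2,\qquad \Theta=\beta e\,k'(s),$$

for some $R>|s|$. The condition $kv\ge0$ implies $k(0)=0$ and $k(s)=sf(s)$, where

$$f(s)=\int_0^1k'(\lambda s)\,d\lambda\ge0\quad\text{on }[-R,R].$$

By compactness, $|f''|\le2L$ with $L>0$ independent of the line. Replacing $k(s)$ by $-k(-s)$ if necessary, assume that $s\ge0$ at the given point. For $0<d\le R-s$, Taylor's formula gives

$$0\le f(s)+f'(s)d+Ld^2 .$$

Take $d=\min\{R-s,\sqrt{f/L}\}$, or let $d\to0$ if $f(s)=0$. This yields

$$f'\ge-\frac f{R-s}-2\sqrt{Lf}.$$

Since $e-s(R+s)/2=-s^2+R(R-s)/2\ge-s^2$, we obtain

$$ek'=ef+esf'\ge-s^2f-2e\sqrt{Ls^2f}.$$

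Finally $a=\beta s^2f$, so $\Theta\ge-a-2e\sqrt{L\beta a}$. As $\beta$ is bounded, (4) follows. ∎

**Lemma A2.** *If $n\ge2$, then (5) holds. The constant and the admissible range of $\varepsilon$ depend only on the closed-loop system and $\tau$.*

*Proof.* The sets $\varphi_{j\tau}K$, $j=0,1,\dots$, are pairwise disjoint. Indeed, $e>\rho$ on $K$, while $e\le\rho$ on $\varphi_{j\tau}K$ for $j\ge1$, and the flow is injective.

The field $F$ is Lipschitz on $\{H\le H^*\}$ and vanishes at $x^*$. Hence there is an $L\ge1$ such that $\varphi_{-s}(B_\varepsilon\cap\Omega)\subset B_{L\varepsilon}$ for $0\le s\le\tau$. Put

$$W=B_{L\varepsilon}\cap\{e\ge\exp(-S)\},\qquad A_j=\{x\in K:\varphi_{j\tau}x\in W,\ I_{j\tau}(x)\ge-\Lambda\}.$$

If $x\in A(\varepsilon,S,\Lambda)$ with corresponding time $t$, then $x\in A_j$ for $j=\lfloor t/\tau\rfloor$. The sets $\varphi_{j\tau}A_j$ are disjoint subsets of $W$, so Lemma A1 gives

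$$\mu\big(A(\varepsilon,S,\Lambda)\big)\le\exp(\Lambda)\sum_j\mu(\varphi_{j\tau}A_j)\le\exp(\Lambda)\,\mu(W).$$

For small $\varepsilon$, the projection of $W$ to the configuration space has volume $O(\varepsilon^n)$. On $W$ we have $e\le1$, and the kinetic energy $E$ is $O(\varepsilon^2)$. For fixed $q$, the momentum shell between $E$ and $E+dE$ has volume at most $CE^{n/2-1}dE\le C\varepsilon^{n-2}dE$, and $dE=-de$. Therefore

$$\mu(W)\le C\varepsilon^{2n-2}\int_{\exp(-S)}^1\frac{de}{e}=CS\varepsilon^{2n-2}.\qquad∎$$

The first part of the last lemma is a special case of classical division theorems [18]. We include a direct proof.

**Lemma A3.** *Suppose that all critical points of $V$ on $\{V=H^*\}$ are nondegenerate and are not local minima. Then every smooth feedback vanishing on $\Sigma$ has the form $ek$ with $k$ smooth. If also $m=1$ and $G\ne0$ on a dense set, then every smooth feedback under which $|e|$ is nonincreasing along all solutions is an energy control.*

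*Proof.* At regular points of $\Sigma$, smoothness of $u/e$ is Hadamard's lemma. Near a critical point choose Morse coordinates $y=(y_1,y')$. Then $e=y_1^2-Q(y')$, where the quadratic form $Q$ takes some positive value.

Any polynomial can be written as $eP_2(y)+y_1P_1(y')+P_0(y')$. If it vanishes on $\{e=0\}$, substituting $y_1=\pm\sqrt{Q(y')}$ on the open set $\{Q>0\}$ shows that $P_0=P_1=0$. Restriction to rays shows that each homogeneous Taylor term of $u$ vanishes on the cone $\{e=0\}$. So every Taylor polynomial of $u$ is divisible by $e$.

Let $\tilde u$ be the remainder after the terms of degree less than $l$ are subtracted. For small $\lambda$, the functions $\lambda^{-l}\tilde u(\lambda y)$ are bounded in every $C^j$ norm on a fixed annulus. They vanish on the cone, which is regular there. Hadamard's lemma and rescaling show that the derivatives of order $j$ of $\tilde u/e$ are $O(|y|^{l-2-j})$. Thus $u/e$ is of class $C^{l-3}$ for every $l\ge3$.

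For the second claim, $\Sigma$ is invariant, so $uv=0$ on $\Sigma$. No point of $\{V=H^*\}$ is a local minimum, so the points with $p\ne0$ are dense in $\Sigma$. By the assumption on $G$, so are the points with $v\ne0$. Hence $u=0$ on $\Sigma$ and $u=ek$. Finally, $\dot e\le0$ in $\Omega$ gives $kv\ge0$ there. ∎

## REFERENCES

[1] A. R. Teel, N. Kapoor, "Uniting local and global controllers," *Proc. European Control Conf.*, 1997.

[2] C. Prieur, "Uniting local and global controllers with robustness to vanishing noise," *Math. Control Signals Systems*, 14, 2001.

[3] A. L. Fradkov, "Swinging control of nonlinear oscillations," *Int. J. Control*, 64, 1996.

[4] K. J. Åström, K. Furuta, "Swinging up a pendulum by energy control," *Automatica*, 36, 2000.

[5] K. Furuta, M. Iwase, "Swing-up time analysis of pendulum," *Bull. Polish Acad. Sci. Tech. Sci.*, 52, 2004.

[6] D. Efimov, A. L. Fradkov, "Uniting control for finite time stabilization of nonlinear detectable systems," arXiv preprint, April 2013.

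[7] M. K. M. Jaffar, "Reachability guarantees for cart-pole swing-up and stabilization," arXiv:2606.28627, 2026.

[8] I. Fantoni, R. Lozano, M. W. Spong, "Energy based control of the Pendubot," *IEEE Trans. Automat. Control*, 45, 2000.

[9] X. Albouy, L. Praly, "On the use of dynamic invariants and forwarding for swinging up a spherical inverted pendulum," *Proc. IEEE Conf. Decision and Control*, 2000.

[10] A. S. Shiriaev, H. Ludvigsen, O. Egeland, "Swinging up the spherical pendulum via stabilization of its first integrals," *Automatica*, 40, 2004.

[11] A. Sachtler, M. Keppler, F. Loeffl, A. Albu-Schäffer, "Natural swing-up of an underpowered double pendulum," arXiv:2611.17575, 2026.

[12] E. Ott, C. Grebogi, J. A. Yorke, "Controlling chaos," *Phys. Rev. Lett.*, 64, 1990.

[13] Y.-C. Lai, M. Ding, C. Grebogi, "Controlling Hamiltonian chaos," *Phys. Rev. E*, 47, 1993.

[14] S. Galatolo, "Dimension via waiting time and recurrence," *Math. Res. Lett.*, 12, 2005.

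[15] S. Galatolo, D. H. Kim, "The dynamical Borel–Cantelli lemma and the waiting time problems," *Indag. Math.*, 18, 2007.

[16] A. Rantzer, "A dual to Lyapunov's stability theorem," *Systems Control Lett.*, 42, 2001.

[17] G. Glaeser, "Racine carrée d'une fonction différentiable," *Ann. Inst. Fourier*, 13, 1963.

[18] B. Malgrange, *Ideals of Differentiable Functions*, Oxford University Press, 1966.
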